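# Limits of Scalarized Compression for Network Linear Equations under Correlated Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalarized compression lets a network solve a linear equation while each node sends one real number per iteration. In this paper, we study how fast the discrete-time solver of Wang, Ren, Yuan and Shi can converge when these messages are lost at random. The graph is fixed and connected, and each direction of each link fails according to an independent two-state Markov chain. The rows of the equation have norm at most one, and $\mu$ is a lower bound on the spectrum of the normalized Gram matrix.

For memoryless loss, a convergence rate of order $\mu$ is attainable. We show that any nonzero temporal correlation destroys this guarantee for every periodic, persistently exciting compression vector. For each pair of sufficiently small stepsizes, the solver diverges almost surely on a positive-measure set of uniquely solvable equations. Tuning the stepsizes to $\mu$ within this range restores convergence, but the best worst-case rate is $\Theta(\mu^{5/4})$. This exponent holds for all but finitely many values of the correlation, and for every nonzero value when the coordinates are sent cyclically. Independent isotropic compression vectors recover a rate of order $\mu$.

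**Index Terms:** Network linear equation; Scalar communication; Packet loss; Lower bound; Lyapunov exponent

## I. Introduction

Many estimation and control tasks in multi-agent systems require the solution of a linear equation whose rows are held by different agents. The links between the agents often have limited capacity, and they tend to lose packets in bursts. A practical distributed solver has to cope with both restrictions.

In the literature, solvers that exchange full state vectors are known to tolerate very irregular communication. They converge over time-varying directed graphs [2], [3], and over undirected random graphs with temporal dependence [4]. Consensus under packet drops is studied in [5].

Solvers with shorter messages have also been developed. Cyclic transmission of the entries of the state was analyzed for time-varying undirected graphs in [6] and for fixed directed graphs in [7]. Randomly chosen blocks were used in [8]. Wang, Ren, Yuan and Shi [1] introduced scalarized compression, in which each node sends the inner product of its state with a common compression vector. They proved linear convergence over reliable links under persistent excitation, and left stochastic communication loss as an open problem. The scheme has since been extended to optimization [9] and surveyed in [10]. Random compression vectors have been studied over reliable graphs [11] and over lossy uplinks to a server [12].

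In this paper, we study the solver of [1] over a fixed connected graph whose directed links are independent two-state Markov channels with correlation $r$. We consider its worst-case convergence rate over equations with conditioning parameter $\mu$. The results are summarized below.

| Compression | Loss | Stepsizes | Worst-case rate |
|---|---|---|---|
| periodic | $r=0$ | small, independent of $\mu$ | $\Omega(\mu)$ |
| periodic | $r\ne0$ | small, independent of $\mu$ | divergence for small $\mu$ |
| periodic | $r\ne0$, outside a finite set | best small stepsizes for $\mu$ | $\Theta(\mu^{5/4})$ |
| i.i.d. isotropic, or none | any $r$ | independent of $\mu$ | $\Omega(\mu)$ |

The main contribution is the lower bound behind the two middle rows. It holds on every connected graph with at least as many nodes as unknowns, for every periodic persistently exciting compression vector, and for arbitrarily rare losses. Two nodes and two unknowns suffice.

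The closest earlier results are the convergence theorems of [1], [4], [6], [7]. None of them combines compression with links whose two directions fail separately, which is the source of the instability found here. Our proofs use the second-moment operator of Markov jump systems [13], Kato's reduction process [14] and perturbed Lyapunov functions [15]. To pass from moment bounds to almost sure divergence, we use Herman's idea of bounding Lyapunov exponents from below by subharmonicity [16].

**Notation.** $\|\cdot\|$ is the 2-norm, $\otimes$ is the Kronecker product, $\mathbf 1$ is the all-one vector, and $\mathbf e_i$ are the coordinate vectors. For a complex matrix, $A^\top$ is the transpose and $A^*$ is the conjugate transpose. The positive constants $c,\kappa$ may change from line to line. All constants, including those in $\mathcal O,\Omega,\Theta$, may depend on $m$, the weighted graph, the compression vector and the channel. Unless stated otherwise, they do not depend on the equation or the stepsizes.

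## II. Problem Definition

Let $n\ge m\ge2$ and $N=nm$. Consider a connected undirected graph on $n$ nodes with Laplacian $L$ and symmetric weights $a_{ij}\ge0$, normalized so that $\sum_j a_{ij}\le1$. Node $i$ holds the row $H_i^\top v=b_i$ of a consistent equation $Hv=b$, where $H\in\mathbb R^{n\times m}$. For $\mu>0$, define
$$
\mathcal H_\mu=\Big\{H:\ \max_i\|H_i\|\le1,\ \ \tfrac1nH^\top H\succeq\mu I\Big\}.
$$
At time $k$, node $i$ sends the scalar $y_i[k]=\mathbf C[k]^\top x_i[k]$. We write $\mathcal C_k=\mathbf C[k]\mathbf C[k]^\top$.

**Assumption 1.** The $\mathbf C[k]\in\mathbb R^m$ are unit vectors with period $K$, and $D:=\frac1K\sum_{k=0}^{K-1}\mathcal C_k\succ0$.

For periodic sequences, this is the persistent excitation condition of [1]. The standard example is the *cyclic* compression vector $\mathbf C[k]=\mathbf e_{1+(k\bmod m)}$.

Let $\delta_{ij}[k]=1$ if the message from $j$ to $i$ arrives at time $k$, and $\delta_{ij}[k]=0$ otherwise.

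**Assumption 2.** The processes $\delta_{ij}$, indexed by ordered pairs with $a_{ij}>0$, are independent copies of a stationary Markov chain on $\{0,1\}$ with positive transition probabilities.

This is the Gilbert–Elliott erasure channel. It is determined by the delivery probability $p\in(0,1)$ and the correlation $r\in(-1,1)$. With $\xi_{ij}=\delta_{ij}-p$, we have
$$
\mathbb E\big[\xi_{ij}[k\pm1]\,\big|\,\delta_{ij}[k]\big]=r\,\xi_{ij}[k].
$$
Loss is memoryless when $r=0$ and bursty when $r>0$.

With lost messages omitted, the solver of [1] is
$$
x_i[k+1]=x_i[k]+h\sum_j a_{ij}\delta_{ij}[k]\,\mathbf C[k]\big(y_j[k]-y_i[k]\big)-sH_i\big(H_i^\top x_i[k]-b_i\big).\tag{1}
$$
Throughout, the stepsizes are constants $h,s\in(0,1/4]$. The error from a solution obeys (1) with $b=0$, so we take $b=0$ and regard $x$ as the error. Then $x[k+1]=M_kx[k]$, where
$$
M_k=I-h\,(pL+\Xi_k)\otimes\mathcal C_k-s\mathsf H,
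$$
$$
\Xi_k=\sum_{i,j}a_{ij}\xi_{ij}[k]\,\mathbf e_i(\mathbf e_i-\mathbf e_j)^\top,\qquad \mathsf H=\operatorname{blkdiag}(H_iH_i^\top).
$$

**Definition 1.** The Lyapunov exponent and the worst-case rate of (1) are
$$
\gamma(H,h,s)=\lim_{k\to\infty}\tfrac1k\,\mathbb E\log\|M_{k-1}\cdots M_0\|,\qquad 
R(\mu,h,s)=-\sup_{H\in\mathcal H_\mu}\gamma(H,h,s).
$$

By the multiplicative ergodic theorem [17] and Fubini's theorem, for Lebesgue-almost every initial state we have $\frac1k\log\|x[k]\|\to\gamma$ almost surely. We therefore say that the solver *diverges almost surely* when $\gamma>0$.

**Problem.** Determine how large $R(\mu,h,s)$ can be made, as $\mu\to0$, by the choice of the compression vector and the stepsizes.

## III. Drift under Scalar Communication

In this section, Assumptions 1 and 2 hold and $r\ne0$. We construct nearly singular equations on which correlated loss pushes all nodes along the weakly determined direction.

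For the $K$-th roots of unity $\omega$, put
$$
\hat{\mathcal C}_\omega=\frac1K\sum_{k=0}^{K-1}\omega^{-k}\mathcal C_k,\qquad z_\omega=\frac{\omega}{r}-1 .
$$
For orthonormal $u,w\in\mathbb R^m$ and an integer $q\ge1$, define
$$
J_q(u,w)=\sum_{\omega}\frac{\chi_\omega}{z_\omega^{\,q+1}},\qquad 
\chi_\omega=\big(u^\top\hat{\mathcal C}_{\bar\omega}w\big)\big(w^\top\hat{\mathcal C}_\omega D^{-1}w\big).
$$
Without compression, all $\chi_\omega$ would vanish. No periodic compression vector can reproduce this.

**Lemma 1.** There exist $q\in\{1,\dots,K\}$ and orthonormal $u,w$ with $J_q(u,w)\ne0$. One can take $q=1$ for all but at most $2K-2$ nonzero values of $r$. For the cyclic compression vector, one can take $q=1$ for every $r\ne0$.

From now on, $q$ is the smallest such integer and $u,w$ is a corresponding pair. Complete the pair to an orthonormal basis $u,w,w_3,\dots,w_m$. For $\beta\in\{\frac12,1\}$, define $H^0$ by
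$$
H^0_1=\beta w,\qquad H^0_2=w,\qquad H^0_i=w_i\ \ (3\le i\le m),\qquad H^0_i=0\ \ (i>m).
$$
The rows span $u^\perp$. For this matrix every $M_k$ fixes $\mathbf u:=\mathbf 1\otimes u$, so
$$
\gamma(H^0,h,s)\ge0.\tag{2}
$$

Let $\phi\perp\mathbf 1$ solve $L\phi=\mathbf e_1-\mathbf e_2$, and put $x^\circ=\phi\otimes D^{-1}w$. We perturb the rows to
$$
H_i(\epsilon)=H_i^0-\epsilon\,\big(H_i^{0\top}x_i^\circ\big)\,u.\tag{3}
$$
The determinant of the first $m$ rows has modulus $\beta|\epsilon|(\phi_1-\phi_2)\,w^\top D^{-1}w$, and $\phi_1-\phi_2=\phi^\top L\phi>0$. Hence, for small real $\epsilon$,
$$
H(\epsilon)^\top H(\epsilon)\succeq c\,\epsilon^2I.\tag{4}
$$

We also allow complex $H$ in Definition 1. We keep the transpose in $\mathsf H$, so that $M_k$ is holomorphic in $H$.

**Theorem 1.** Let Assumptions 1 and 2 hold with $r\ne0$. There exist $\beta\in\{\frac12,1\}$, constants $h_0,\epsilon_0>0$ and a real function $\nu(h,s)$ with the following properties. For all $h,s\in(0,h_0]$ and all complex $|\epsilon|\le\epsilon_0$,
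$$
\gamma(H(\epsilon),h,s)\le\nu(h,s)\operatorname{Re}\epsilon+\kappa\min\{h,s\}\,|\epsilon|^2,\tag{5}
$$
$$
\max_{1/2\le\tau\le1}|\nu(h,\tau s)|\ge c\,\min\{h,s\}\,hs^q.\tag{6}
$$

We call $\nu$ the *drift*. It acts at first order in $\epsilon$, whereas the restoring force of the equation is of second order. Although (5) is an upper bound, it holds on a complex disc and is attained at the center. Subharmonicity will therefore turn it into a lower bound.

## IV. Main Results

### A. Periodic Compression Vectors

Our main result limits the rate for both stepsizes at once.

**Theorem 2.** Let Assumptions 1 and 2 hold with $r\ne0$. There exist $\mu_0,c_1,c_2>0$ such that, for all $h\in(0,h_0]$, $s\in(0,1/4]$ and $\mu\in(0,\mu_0]$,
$$
R(\mu,h,s)\le\min\{h,s\}\,\big(c_1\mu-c_2\,hs^q\sqrt\mu\,\big).\tag{7}
$$
In particular, if $hs^q>(c_1/c_2)\sqrt\mu$, then (1) diverges almost surely for some $H\in\mathcal H_\mu$.

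Divergence is not confined to specially tuned equations.

**Theorem 3.** Let Assumptions 1 and 2 hold with $r\ne0$, and fix $h\in(0,h_0]$ and $s\in(0,1/4]$. There is a matrix of rank $m-1$, with rows of norm less than one, at which the set
$$
\{H\in\mathbb R^{n\times m}:\ \operatorname{rank}H=m,\ \gamma(H,h,s)>0\}
$$
has Lebesgue density $1/2$.

The next result gives the matching guarantee. It includes memoryless loss.

**Theorem 4.** Let Assumptions 1 and 2 hold. There exist $h_1,c_3>0$ such that, if $h=s\le h_1$ and $|r|h^2\le c_3\sqrt\mu$, then for every $H\in\mathcal H_\mu$,
$$
\mathbb E\|x[k]\|^2\le\kappa\,e^{-ch\mu k}\,\|x[0]\|^2 .
$$
In particular, $R(\mu,h,h)\ge ch\mu/2$.

**Corollary 1.** Let Assumptions 1 and 2 hold with $r\neq0$. Let $R^*(\mu)$ be the supremum of $R(\mu,h,s)$ over $h\in(0,h_0]$ and $s\in(0,1/4]$. For small $\mu$,
$$
c\,\mu^{5/4}\le R^*(\mu)\le\kappa\,\mu^{1+\frac1{2q+2}} .
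$$
Thus $R^*(\mu)=\Theta(\mu^{5/4})$ for all but at most $2K-2$ nonzero values of $r$. For the cyclic compression vector, this holds for every $r\ne0$.

Indeed, by (7) a positive rate requires $\min\{h,s\}^{q+1}\le hs^q\le\kappa\sqrt\mu$, and the rate is at most $c_1\min\{h,s\}\mu$. For the other inequality, take $h=s=c\mu^{1/4}$ in Theorem 4.

**Remark 1.** The threshold $h_0$ does not depend on the equation. Since $h$ enters (1) only through $ha_{ij}$, a stepsize $h>h_0$ also leads to divergence on the same graph with weights $(h_0/h)a_{ij}$. We make no claim about $h>h_0$ with the original weights.

**Remark 2.** It matters that the two directions of a link can fail separately. If $\delta_{ij}=\delta_{ji}$, each $M_k$ is symmetric with norm at most one, and divergence is impossible. Our bounds concern the solver (1), and do not cover protocols that add buffering or retransmission.

### B. Random Compression Vectors

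Random transmission is used in [8], [11] to shorten messages. Under correlated loss it also removes the obstruction of Theorem 2.

**Theorem 5.** Let Assumption 2 hold, and fix $h,s\in(0,1/4]$. Let the $\mathbf C[k]$ be i.i.d. unit vectors, independent of the losses, with $\mathbb E\,\mathcal C_k=I/m$. Then, for every $H\in\mathcal H_\mu$,
$$
\mathbb E\|x[k]\|^2\le\kappa\,e^{-c\mu k}\,\|x[0]\|^2,
$$
where $c,\kappa$ may depend on $h,s$. The same holds for the uncompressed solver, in which $\mathcal C_k$ is replaced by $I$.

**Remark 3.** A uniformly random coordinate, common to all nodes, satisfies these conditions. For $r\ne0$, it improves on the best small-stepsize tuning of cyclic transmission by a factor of order at least $\mu^{-1/4}$, with the same message size.

## V. An Example

Take $n=m=2$, $a_{12}=1$ and the cyclic compression vector. Let
$$
w=(\cos\tfrac\pi8,\,-\sin\tfrac\pi8)^\top,\qquad u=(\sin\tfrac\pi8,\,\cos\tfrac\pi8)^\top,\qquad \beta=\tfrac12.
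$$
The rows (3) are
$$
H_1=\tfrac12(w-\epsilon u),\qquad H_2=w+\epsilon u,
$$
so the nodes seek the intersection of two nearly parallel lines. For fixed small $s$ and $h\to0$, formula (11) in the Appendix gives
$$
\nu(h,s)=\frac{3\,p(1-p)\,r^2\,s}{32\,(1+r-rs/4)(1+r-rs)}\;h^2+\mathcal O(h^3).
$$
The leading coefficient is positive whenever loss is possible and $r\ne0$.

The drift has a simple explanation. A received message moves a node along a coordinate axis, after which the node relaxes toward its own line. Correlated arrivals make the mean effect of later messages depend on the speed of this relaxation. The two nodes relax at different speeds, so their mean displacements along $u$ do not cancel.

The net displacement is proportional to the gap between the lines, and hence to the distance from the solution. For $\epsilon>0$ it points away from the solution. When $h=s$, a drift of order $h^3\epsilon$ competes with a contraction of order $h\epsilon^2$. They balance at $h\asymp\epsilon^{1/2}\asymp\mu^{1/4}$.

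## VI. Conclusions

We have studied the scalarized solver of [1] over independent two-state Markov channels. Memoryless loss permits a rate of order $\mu$. With correlated loss and a periodic compression vector, every pair of small stepsizes fails on some equations, and the best worst-case rate in this range is $\Theta(\mu^{5/4})$ outside finitely many correlation values. Independent isotropic compression vectors avoid this loss of speed.

The exact exponent at the exceptional correlations remains open. So do the behavior for $h>h_0$ with fixed weights and the dependence of the constants on the period and the network size.

## Appendix

### A. Three useful lemmas

**Lemma 2.** There is an absolute constant $\kappa_0$ such that every nonnegative superharmonic function $U$ on the disc $|z|<\varrho$ satisfies
$$
\int_{-\varrho/2}^{\varrho/2}U(t)\,dt\le\kappa_0\,\varrho\,U(0).
$$

*Proof.* By scaling, let $\varrho=1$. By the Riesz decomposition [18], $U$ is a nonnegative harmonic function plus an integral of the Green functions $g(z,a)=\log|(1-\bar az)/(z-a)|$ against a positive measure in $a$. It suffices to treat these functions separately.

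Harnack's inequality on $|z|<3/4$ covers the harmonic part and all $g(\cdot,a)$ with $|a|\ge3/4$. If $|a|<3/4$, then $g(0,a)\ge\log(4/3)$, while $g(t,a)\le\log(2/|t-a|)$ has a uniformly bounded integral. ∎

The next lemma is a form of the reduction process in [14, Ch. II].

**Lemma 3.** Let $T(t,z)$ be a real-analytic matrix function near $(0,z_0)$, with $t$ scalar. Suppose that $0$ is a semisimple eigenvalue of $T(0,z_0)$ of multiplicity $d$, and that $\dim\ker T(0,z)\ge d$ for $z$ near $z_0$.

Then the restriction of $T(t,z)$ to the invariant subspace of its $d$ eigenvalues near $0$ is similar to $t\,T'(t,z)$, with $T'$ real-analytic. Moreover, $T'(0,z)$ represents $\Pi\,\partial_tT(0,z)$ on $\ker T(0,z)$, where $\Pi$ is the spectral projection onto this kernel.

*Proof.* The Riesz projection $\Pi(t,z)$ for these eigenvalues is analytic. Applying it to a fixed basis of $\ker T(0,z_0)$ gives an analytic factorization $\Pi=VW$ with $WV=I_d$. At $t=0$, the range of $\Pi$ equals $\ker T$ by dimension, so $TV=0$ and $WT=0$ there. Hence $WTV$ is divisible by $t$, and its $t$-derivative at $t=0$ is $W(\partial_tT)V$. ∎

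**Lemma 4.** Let $\|x\|_*^2=x^\top(L\otimes I+\mathsf H)x$. For $H\in\mathcal H_\mu$, we have $c\mu\|x\|^2\le\|x\|_*^2\le3\|x\|^2$.

*Proof.* The upper bound follows from $\|L\|\le2$ and $\|\mathsf H\|\le1$. Write $x=\mathbf 1\otimes\bar x+x'$, where $\bar x$ is the average of the $x_i$. Connectivity gives $\|x'\|\le\kappa\|x\|_*$. Also,
$$
\sqrt\mu\,\|\mathbf 1\otimes\bar x\|\le\|\mathsf H^{1/2}(\mathbf 1\otimes\bar x)\|\le\|x\|_*+\|x'\|.
$$
Since $\mu\le1$, the lower bound follows. ∎

### B. Proof of Lemma 1

Each $\mathcal C_k=\sum_\omega\omega^k\hat{\mathcal C}_\omega$ has rank one, and $m\ge2$. Hence some $\hat{\mathcal C}_\omega$ is not a multiple of $I$. Almost every real $w$ then fails to be an eigenvector of this symmetric matrix.

Since $D\succ0$, we also have $\hat{\mathcal C}_\omega D^{-1}+D^{-1}\hat{\mathcal C}_\omega\ne0$. So $w^\top\hat{\mathcal C}_\omega D^{-1}w\ne0$ for almost every real $w$. Choose a unit $w$ with both properties, and a real unit $u\perp w$ with $u^\top\hat{\mathcal C}_\omega w\ne0$. Then $\chi_\omega\ne0$, and this choice is independent of $r$.

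The $K$ numbers $z_\omega$ are distinct and nonzero. By the Vandermonde determinant, $J_1,\dots,J_K$ cannot all vanish. Moreover,
$$
J_1=r^2\sum_\omega\frac{\chi_\omega}{(\omega-r)^2}.
$$
The sum is a nonzero rational function of $r$ whose numerator has degree at most $2K-2$. This proves the second claim.

For the cyclic compression vector, $D=I/m$ and
$$
J_1=\sum_{k,l}\Gamma_{kl}\,(u^\top\mathbf e_k)(w^\top\mathbf e_k)(w^\top\mathbf e_l)^2,
$$
where $\Gamma$ is the $m\times m$ circulant matrix with eigenvalues $z_\omega^{-2}$. Since $\Gamma$ is invertible, $\Gamma_{kl}\ne\Gamma_{ll}$ for some $k\ne l$. Take $w=\mathbf e_l\cos\theta+\mathbf e_k\sin\theta$ and $u=-\mathbf e_l\sin\theta+\mathbf e_k\cos\theta$. Then $J_1=\theta(\Gamma_{kl}-\Gamma_{ll})+\mathcal O(\theta^2)$, which is nonzero for small $\theta\ne0$. ∎

### C. Proof of Theorem 1

We first define the drift by a linear equation and prove (6). We then identify it as the derivative of a mean-square growth factor, which gives (5).

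Give the finite Markov chain $\vartheta_k=(k\bmod K,\delta[k])$ its stationary law, with a uniform phase. For functions $X,Y$ of $\vartheta$ with values in $\mathbb R^N$, let $\langle X,Y\rangle=\mathbb E[X^\top Y]$. We identify constant functions with vectors. Define
$$
(\mathcal RX)(\vartheta)=\mathbb E[X(\vartheta_{k-1})\mid\vartheta_k=\vartheta].
$$

The functions $\omega^k\prod_{(i,j)\in S}\xi_{ij}$, for sets $S$ of directed links, form an orthogonal eigenbasis of $\mathcal R$ with eigenvalues $\omega^{-1}r^{|S|}$. We call $|S|$ the *degree*. Thus $Z=\mathcal R^{-1}-I$ is normal, its kernel consists of the constants, and its eigenvalues in degree one are the $z_\omega$.

Let $\mathsf H_\epsilon$ be the block-diagonal matrix of $H(\epsilon)$. Let $F$ denote multiplication by $\Xi_k\otimes\mathcal C_k$, and let $\mathcal L$ denote multiplication by $(pL+\Xi_k)\otimes\mathcal C_k$. Put
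$$
\mathcal B(h,s)=Z+h\mathcal L+s\mathsf H_0+\mathbf u\langle\mathbf u,\cdot\rangle .
$$
We define $X$ and $\nu$ by
$$
\mathcal B(h,s)X=s\mathsf H_0x^\circ,\qquad \nu(h,s)=\langle\mathbf u,X\rangle.\tag{8}
$$

*Step 1: The determinant of $\mathcal B$.* The normal operator $\mathcal B(0,0)$ has as kernel the space $\mathcal U$ of constants orthogonal to $\mathbf u$, which has dimension $N-1$. By the Schur complement formula, up to a nonzero constant factor,
$$
\det\mathcal B=\det\big((hpL\otimes D+s\mathsf H_0)|_{\mathcal U}\big)+\text{terms of total degree at least }N\text{ in }(h,s).
$$

On $\mathcal U$, both $L\otimes D$ and $\mathsf H_0$ are positive semidefinite. The first has kernel $\mathbf 1\otimes u^\perp$, of dimension $m-1$. Since $H^0$ has $m$ nonzero rows, the second has a kernel $\mathcal U_0$ of dimension $N_0=N-m-1$. The two kernels meet only in $0$. Simultaneous diagonalization by congruence shows that the determinant on the right equals $h^{N_0}s^{m-1}(\alpha h+\alpha's)$, with $\alpha,\alpha'>0$.

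The two kernels also lie in $\ker\mathcal B(h,0)$ and $\ker\mathcal B(0,s)$, respectively. Hence the whole polynomial $\det\mathcal B$ is divisible by $h^{N_0}s^{m-1}$. For some $\alpha_0\ne0$, it follows that
$$
\det\mathcal B=\alpha_0\,h^{N_0}s^{m-1}\big(\alpha h+\alpha's+\mathcal O((h+s)^2)\big).\tag{9}
$$
In particular, (8) has a unique solution for small $h,s>0$.

*Step 2: The drift as $h\to0$.* In this step $s>0$ is small and fixed, and the error terms may depend on it. The function $Y=X-x^\circ$ satisfies
$$
\mathcal B(0,s)Y+h\mathcal LY=-h\mathcal Lx^\circ.\tag{10}
$$
The operator $\mathcal B(0,s)$ vanishes on $\mathcal U_0$ and maps $\mathcal U_0^\perp$ bijectively onto itself. The compression of $\mathcal L$ to $\mathcal U_0$ is that of $pL\otimes D$, which is positive definite there. The mean of $\mathcal Lx^\circ$ is $p(\mathbf e_1-\mathbf e_2)\otimes w$. It lies in the range of $\mathsf H_0$, so $\mathcal Lx^\circ\perp\mathcal U_0$.

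Projecting (10) onto $\mathcal U_0$ therefore bounds the $\mathcal U_0$-component of $Y$ by a constant times its $\mathcal U_0^\perp$-component. Projecting onto $\mathcal U_0^\perp$ then gives $Y=\mathcal O(h)$. Consequently, the degree-one part of $X$ is
$$
-h(Z+s\mathsf H_0)^{-1}Fx^\circ+\mathcal O(h^2).
$$

Taking the inner product of (8) with $\mathbf u$ gives $n\nu=-h\langle F^\top\mathbf u,X\rangle$. Here
$$
F^\top\mathbf u=\sum_{i,j}a_{ij}\xi_{ij}\,(\mathbf e_i-\mathbf e_j)\otimes\mathcal C_ku,\qquad 
Fx^\circ=\sum_{i,j}a_{ij}\xi_{ij}(\phi_i-\phi_j)\,\mathbf e_i\otimes\mathcal C_kD^{-1}w .
$$
The $\xi_{ij}$ are orthogonal with variance $p(1-p)$. Hence $\nu=h^2\nu_2(s)+\mathcal O(h^3)$, where
$$
\nu_2(s)=\frac{p(1-p)}n\sum_i\psi_i\sum_\omega u^\top\hat{\mathcal C}_{\bar\omega}\big(z_\omega I+sH_i^0H_i^{0\top}\big)^{-1}\hat{\mathcal C}_\omega D^{-1}w\tag{11}
$$
and $\psi_i=\sum_ja_{ij}^2(\phi_i-\phi_j)$.

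By the maximum principle, $\phi$ is maximal at node 1. Together with $(L\phi)_1=1$, this gives $\psi_1>0$. In the Taylor coefficient of $s^q$ in (11), node 1 contributes
$$
(-1)^q\,\tfrac{p(1-p)}n\,\psi_1\,\beta^{2q}J_q(u,w),
$$
and the other contributions do not depend on $\beta$. We can therefore choose $\beta\in\{\frac12,1\}$ so that this coefficient is nonzero. Then $\nu_2$ vanishes at $s=0$ to some order $q'\le q$.

*Step 3: Proof of (6).* By Cramer's rule, $f=\nu\det\mathcal B$ is a polynomial in $(h,s)$. By (9) and Step 2, it is divisible by $h^{N_0+2}$, and its monomial $h^{N_0+2}s^{m+q'}$ has a nonzero coefficient.

For small $h$, the coefficient of $\tau^{m+q'}$ in $f(h,\tau s)$ thus has modulus at least $c\,h^{N_0+2}s^{m+q}$. All norms on polynomials of bounded degree are equivalent, so
$$
\max_{1/2\le\tau\le1}|f(h,\tau s)|\ge c\,h^{N_0+2}s^{m+q}.
$$
Dividing by (9) gives $\max_\tau|\nu(h,\tau s)|\ge c\,h^2s^{q+1}/(h+s)$, which implies (6).

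*Step 4: The mean-square growth factor.* Write $M_k=M(\vartheta_k)$ for the equation $H(\epsilon)$. On the real space of Hermitian-matrix-valued functions of $\vartheta$, define
$$
\mathcal M\Sigma=\mathcal R(M\Sigma M^*).
$$
By the Markov property, $\mathcal M$ advances $\mathbb E[x[k]x[k]^*\mid\vartheta_k]$ by one step. Let $\Lambda$ be its spectral radius. The initial phase $0$ has probability $1/K$, so Jensen's inequality gives
$$
2\gamma\le\log\Lambda\le\Lambda-1.\tag{12}
$$
Since $\mathcal M$ preserves the cone of positive semidefinite functions, $\Lambda$ is an eigenvalue of $\mathcal M$ [19, Ch. 1]. Thus $1-\Lambda$ is the eigenvalue of $I-\mathcal M$ with the smallest real part.

Write $h=t\eta$ and $s=t(1-\eta)$, and regard $\epsilon$ as two real variables. Fix $\eta_0\in[0,1]$ and work near $(t,\eta,\epsilon)=(0,\eta_0,0)$. At $t=0$, we have $I-\mathcal M=I-\mathcal R$. Its kernel consists of the constants, and its other eigenvalues have positive real part.

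By Lemma 3, the eigenvalues of $I-\mathcal M$ near $0$ are those of $t\,\mathcal G(t,\eta,\epsilon)$, where $\mathcal G$ is analytic and
$$
\mathcal G(0,\eta,0)\Sigma=A\Sigma+\Sigma A,\qquad A=\eta\,pL\otimes D+(1-\eta)\mathsf H_0 .
$$
If $A\succeq0$ has a one-dimensional kernel, then $\Sigma\mapsto A\Sigma+\Sigma A$ has a simple eigenvalue $0$, and its other eigenvalues are positive. We use this in three cases.

- If $0<\eta_0<1$, then $\ker A$ is spanned by $\mathbf u$, and the observation applies directly.

- Let $\eta_0=0$. At $\eta=0$, every constant $\Sigma$ with range in $\ker\mathsf H_\epsilon$ is fixed by $\mathcal M$. So $\dim\ker\mathcal G(t,0,\epsilon)\ge(N-m)^2$ for $t\ne0$, and also for $t=0$ by continuity. This number is the multiplicity of $0$ for the self-adjoint operator $\mathcal G(0,0,0)$. Lemma 3, in the variable $\eta$, extracts a factor $\eta$. At the base point the remaining operator is $\Sigma\mapsto A'\Sigma+\Sigma A'$, where $A'$ is the compression of $pL\otimes D$ to $\ker\mathsf H_0$. The kernel of $A'$ is spanned by $\mathbf u$.

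- Let $\eta_0=1$. At $\eta=1$, every constant $\Sigma$ with range in $\mathbf 1\otimes\mathbb C^m$ is fixed by $\mathcal M$. The same argument, with multiplicity $m^2$, extracts a factor $1-\eta$. Now $A'$ is the compression of $\mathsf H_0$ to $\mathbf 1\otimes\mathbb C^m$, and its kernel is again spanned by $\mathbf u$.

In each case, for $t>0$ and $0<\eta<1$ near the base point, $1-\Lambda$ is a simple eigenvalue of $I-\mathcal M$, and all the others have positive real part. Moreover,
$$
1-\Lambda=t\eta(1-\eta)\,\lambda(t,\eta,\epsilon),
$$
with $\lambda$ analytic near the base point. At $\epsilon=0$, the operator $\mathcal M$ fixes $\mathbf u\mathbf u^\top$, so $\Lambda=1$.

Note that $t\eta(1-\eta)\le\min\{h,s\}$. By compactness of $[0,1]$ and Taylor's theorem, uniformly for small $h,s,\epsilon$,
$$
\Lambda=1+(\text{a real-linear function of }\epsilon)+\mathcal O\big(\min\{h,s\}|\epsilon|^2\big).\tag{13}
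$$

*Step 5: The linear term.* Fix $h,s$. By (3), $M\mathbf u=\mathbf u+\epsilon s\mathsf H_0x^\circ+\mathcal O(|\epsilon|^2)$. Equation (8) therefore gives
$$
\mathcal R\big(M(\mathbf u+\epsilon X)\big)=(1+\nu\epsilon)(\mathbf u+\epsilon X)+\mathcal O(|\epsilon|^2).
$$
For $\Sigma_\epsilon=\mathbf u\mathbf u^\top+\epsilon X\mathbf u^\top+\bar\epsilon\,\mathbf uX^\top$, it follows that
$$
\mathcal M\Sigma_\epsilon=(1+2\nu\operatorname{Re}\epsilon)\Sigma_\epsilon+\mathcal O(|\epsilon|^2).
$$
Pairing with the left eigenvector of the simple eigenvalue $\Lambda$ shows that the linear term in (13) is $2\nu\operatorname{Re}\epsilon$. Now (12) gives (5). ∎

### D. Proof of Theorem 2

We may assume that $h_0\le1/8$ and that the rows of $H(\epsilon)$ have norm at most 2 for $|\epsilon|\le\epsilon_0$. Put $\underline h=\min\{h,s\}$. Applying (6) to the pair $(h,h_0s)$, choose $\tau\in[h_0/2,h_0]$ such that $\nu=\nu(h,\tau s)$ satisfies
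$$
|\nu|\ge c\,\underline h\,hs^q .
$$
Define
$$
g(\epsilon)=\gamma(\sqrt\tau H(\epsilon),h,s)=\gamma(H(\epsilon),h,\tau s).
$$

The function $g$ is subharmonic. Indeed, each $\frac1k\mathbb E\log\|M_{k-1}\cdots M_0\|$ is subharmonic in $\epsilon$, because the $M_k$ are holomorphic. Along $k=2^lK$, these functions decrease to $g$ by submultiplicativity and stationarity. The limit is finite because the $M_k^{-1}$ are uniformly bounded.

By (4), we can take $\varrho=\kappa\sqrt\mu$ such that $\sqrt\tau H(\epsilon)\in\mathcal H_\mu$ for all real $\epsilon$ with $\varrho/4\le|\epsilon|\le\varrho/2$. Choose $\mu_0$ so that $\varrho\le\epsilon_0$. By (5), with a suitable constant $\kappa_1$,
$$
U(\epsilon)=\nu\operatorname{Re}\epsilon+\kappa_1\underline h\varrho^2-g(\epsilon)
$$
is nonnegative and superharmonic on $|\epsilon|<\varrho$. By (2), $U(0)\le\kappa_1\underline h\varrho^2$.

Lemma 2 now gives a real $\epsilon$ with the sign of $\nu$ such that $\varrho/4\le|\epsilon|\le\varrho/2$ and $U(\epsilon)\le4\kappa_0\kappa_1\underline h\varrho^2$. Hence
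$$
-R(\mu,h,s)\ge g(\epsilon)\ge\tfrac14|\nu|\varrho-4\kappa_0\kappa_1\underline h\varrho^2\ge\underline h\,\big(c_2hs^q\sqrt\mu-c_1\mu\big).\qquad∎
$$

### E. Proof of Theorem 3

Choose $\tau$ as in Appendix D, and write $\gamma(H)=\gamma(H,h,\tau s)$. We prove the density statement for this function at $H^0$. Rescaling then gives the theorem at $\sqrt\tau H^0$. In this proof the constants may depend on $h,s$.

By Step 4 of Appendix C, at $H^0$ the eigenvalue $\Lambda=1$ of $\mathcal M$ is simple, and all the others have smaller real part. Hence $\Lambda$ is real-analytic in the complex matrix $H$ near $H^0$. It is also unchanged when $H$ is conjugated. By (12), for small complex $\Delta$,
$$
\gamma(H^0+\Delta)\le\ell(\operatorname{Re}\Delta)+\kappa\|\Delta\|^2,
$$
where $\ell$ is a real linear functional. By Step 5, $\ell$ takes the value $\nu\ne0$ in the direction of (3).

For a real $\Delta$ of unit norm, apply Lemma 2 on the disc $|\epsilon|<2\varrho$ to
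$$
\ell(\Delta)\operatorname{Re}\epsilon+4\kappa\varrho^2-\gamma(H^0+\epsilon\Delta).
$$
As in Appendix D, this function is nonnegative and superharmonic, and its value at $0$ is at most $4\kappa\varrho^2$. Uniformly in $\Delta$, we obtain
$$
\int_{-\varrho}^{\varrho}\big|\gamma(H^0+\epsilon\Delta)-\epsilon\,\ell(\Delta)\big|\,d\epsilon=\mathcal O(\varrho^3).
$$

Integration in polar coordinates shows that $\varrho^{-1}\gamma(H^0+\varrho\,\cdot)\to\ell$ in $L^1$ of the real unit ball as $\varrho\to0$. The functional $\ell$ is positive on half of this ball and vanishes only on a null set. Matrices of deficient rank also form a null set, so the claim follows. ∎

### F. Proof of Theorem 4

The idea is to add two correction terms to $\|x\|^2$, which cancel the effect of correlation up to order $h^3$. Write $M_k=I-hA_k$, where
$$
A_k=\bar A_k+F_k,\qquad \bar A_k=pL\otimes\mathcal C_k+\mathsf H,\qquad F_k=\Xi_k\otimes\mathcal C_k .
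$$
Let $\mathbb E_k$ denote expectation given the losses before time $k$. Define
$$
P_k=\sum_{l\ge k}\mathbb E_kF_l,\qquad W_k=P_{k+1}A_k,\qquad Q_k=\sum_{l\ge k}\mathbb E_k(W_l-\mathbb EW_l).
$$

We have $P_{k+1}=\Xi_k\otimes\sum_{l>k}r^{l-k}\mathcal C_l$, so $W_k$ depends on the losses only through $\delta[k]$. Both series converge by geometric ergodicity. For every $x$,
$$
\|\bar A_kx\|+\|A_kx\|+\|P_kx\|+\|Q_kx\|\le\kappa\|x\|_*.\tag{14}
$$

Independence of the links gives $\mathbb E\,\Xi_k^2=p(1-p)L^{(2)}$, where $L^{(2)}\preceq L$ is the symmetric Laplacian with weights $a_{ij}^2$. Therefore
$$
\mathbb EW_k=p(1-p)\,L^{(2)}\otimes\sum_{l>k}r^{l-k}\mathcal C_l\mathcal C_k,\qquad |x^\top(\mathbb EW_k)x|\le\kappa\|x\|_*^2.\tag{15}
$$

With $x=x[k]$ and $x^+=x[k+1]$, define
$$
V_k=\|x\|^2-2h\,x^\top P_kx+2h^2x^\top Q_kx=(1+\mathcal O(h))\|x\|^2 .
$$
By (14) and the upper bound in Lemma 4,
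$$
\begin{aligned}
\|x^+\|^2&=\|x\|^2-2h\,x^\top(\bar A_k+F_k)x+\mathcal O(h^2\|x\|_*^2),\\
x^{+\top}P_{k+1}x^+&=x^\top P_{k+1}x-h\,x^\top W_kx+\mathcal O(h\|x\|_*^2),\\
x^{+\top}Q_{k+1}x^+&=x^\top Q_{k+1}x+\mathcal O(|r|\,h\,\|x\|\,\|x\|_*).
\end{aligned}
$$
The factor $|r|$ is allowed because $Q_{k+1}=0$ when $r=0$.

Now use the identities $\mathbb E_k(F_k+P_{k+1})=P_k$ and $\mathbb E_k(W_k+Q_{k+1})=Q_k+\mathbb EW_k$. Together with (15) and Lemma 4, they give
$$
\mathbb E_kV_{k+1}-V_k\le-2h\,x^\top\bar A_kx+\kappa\big(h^2+|r|h^3\mu^{-1/2}\big)\|x\|_*^2.\tag{16}
$$

For $k\le l<k+K$, (14) implies $x[l]=x[k]+\mathcal O(h\|x[k]\|_*)$. By Assumption 1,
$$
\sum_{l=k}^{k+K-1}x[l]^\top\bar A_lx[l]\ge(c-\kappa h)\|x[k]\|_*^2 .
$$
Sum (16) over one period, and choose $h_1$ and $c_3$ small. Using Lemma 4 once more, we obtain $\mathbb E_kV_{k+K}\le(1-ch\mu)V_k$. This proves the mean-square bound, and Jensen's inequality gives the bound on $R$. ∎

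### G. Proof of Theorem 5

The updated state $x_i^+$ is the average of the two vectors
$$
x_i+2h\,\mathbf C\sum_ja_{ij}\delta_{ij}(y_j-y_i)\qquad\text{and}\qquad(I-2sH_iH_i^\top)x_i .
$$
We have $2h\sum_ja_{ij}\le\frac12$ and $2s\|H_i\|^2\le1$. Convexity of $\|\cdot\|^2$ and the Cauchy–Schwarz inequality give
$$
\|x_i^+\|^2\le\|x_i\|^2+h\sum_ja_{ij}\delta_{ij}\Big(y_j^2-y_i^2-\tfrac12(y_j-y_i)^2\Big)-s(H_i^\top x_i)^2.\tag{17}
$$

Condition on the entire loss process, and let $\zeta_i[k]$ be the conditional mean of $\|x_i[k]\|^2$. It depends only on the losses before time $k$. By isotropy, the conditional mean of $y_i[k]^2$ is $\zeta_i[k]/m$. Hence, entrywise,
$$
\zeta[k+1]\le\big(I-\tfrac hm(pL+\Xi_k)\big)\zeta[k].\tag{18}
$$
This matrix is row stochastic, so $\bar\zeta[k]=\max_i\zeta_i[k]$ never increases.

Suppose that no packet is lost at times $k,\dots,k+n-1$. Summing (17) over $i$ and using Lemma 4 gives
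$$
\sum_i\zeta_i[k+1]\le(1-c\mu)\sum_i\zeta_i[k].
$$
Thus the nonnegative vector $\bar\zeta[k]\mathbf 1-\zeta[k+1]$ has an entry of size at least $c\mu\bar\zeta[k]$. The matrix $(I-\frac hmL)^{n-1}$ has positive entries, so (18) yields $\bar\zeta[k+n]\le(1-c\mu)\bar\zeta[k]$, with a smaller $c$.

By Assumption 2, such a loss-free window has conditional probability at least $c$ given the past. Therefore $\mathbb E\bar\zeta[k+n]\le(1-c\mu)\mathbb E\bar\zeta[k]$, which proves the claim.

For the uncompressed solver, (17) holds with $y_i=x_i$ and with squares replaced by squared norms. The rest of the proof is the same, with $1/m$ replaced by $1$. ∎
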